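\documentclass[reqno,centertags]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\Pois}{Pois}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\K}{\mathcal K}
\newcommand{\Sc}{\mathcal S}
\newcommand{\ii}{{\mathrm{i}}}
\renewcommand{\Re}{\operatorname{Re}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On a direct proof of the Poisson sum rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Sum rules, Poisson measure, Schur function, Nevanlinna-Pick algorithm, relative entropy}
\subjclass{42C05, 30E05, 30H05}

\begin{abstract}
A sum rule of Gamboa, Nagel and Rouault expresses the relative entropy of a Poisson measure with respect to a probability measure of infinite support on the unit circle as a series in Nevanlinna-Pick coefficients. We prove it, finite and infinite cases together, by averaging one step of the algorithm over a circle. The Szeg\H{o}-Verblunsky identity, on which the original proof rests, is not used, and its Schur function form comes out as a special case. The same argument allows any sequence of interpolation nodes $\rho_k$ in the disk with $\sum_k(1-|\rho_k|)=\infty$.
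\end{abstract}

\maketitle

\section{Introduction}

A probability measure on the unit circle $\T$ can be encoded by a sequence of points of the open unit disk $\D$, and it is an old question how to read properties of the measure from this sequence. Sum rules give exact answers. They equate an entropy of the measure (the spectral side) with a series of nonnegative terms built from the sequence (the coefficient side).

The model is the identity of Szeg\H{o} and Verblunsky. Let $\nu$ be a probability measure on $\T$ which is nontrivial, meaning that its support is infinite. If $g_\nu$ is the density of its absolutely continuous part with respect to $d\theta/2\pi$, and $(\alpha_k)_{k\geq0}$ are its Verblunsky coefficients, then
\begin{equation}\label{SV}
-\int_0^{2\pi}\log g_\nu(e^{\ii\theta})\,\frac{d\theta}{2\pi}=\sum_{k=0}^\infty-\log(1-|\alpha_k|^2)\,.
\end{equation}
Its version for Schur functions is known as Boyd's formula \cite{Boyd}. When only finitely many $\alpha_k$ are nonzero, \eqref{SV} is a computation, and the work lies in reaching a general measure. One may use Bernstein-Szeg\H{o} approximations and the weak semicontinuity of the entropy, an approach going back to Verblunsky \cite{Ver}, see \cite[Section 2.3]{Simon}. Other routes pass through Szeg\H{o}'s extremal problem \cite[Chapter 2]{Simon}, through rational approximants of the Schur function \cite{Khr}, or through large deviations \cite{GR,BSZ}.

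The left side of \eqref{SV} is the entropy of the uniform measure relative to $\nu$. Gamboa, Nagel and Rouault \cite[Theorem 6.2]{GNR} found the corresponding sum rule for the Poisson measure at a point $\zeta\in\D$. They push $\nu$ forward by a M\"obius map, apply \eqref{SV} to the image, compute the Schur function of the image, and identify its Verblunsky coefficients by an induction comparing two algorithms. They also deduce a second Poisson sum rule \cite[Proposition 6.3]{GNR} from a formula of Bessonov and Denisov \cite[Theorem 1]{BD}, whose proof again starts from \eqref{SV}.

Our purpose is to prove the first of these sum rules without \eqref{SV} or any equivalent of it. We average one step of the Nevanlinna-Pick algorithm over the circle of pseudo-hyperbolic radius $r$ around $\zeta$. This gives a single identity, from which both inequalities follow.
\begin{itemize}
\item For $r=1$, the remainder after $n$ steps is nonnegative. Hence the coefficient side is at most the spectral side.
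\item For $r<1$, every step contracts the remainder by a factor $r^2$, so that it disappears in the limit. Fatou's lemma then gives the opposite inequality.
\end{itemize}
No orthogonal polynomials, approximating measures, rational approximants or variational principles occur. Apart from basic integration theory, the tools are the Schwarz lemma, the mean value property and Fatou's theorems on boundary values.

The computations on the boundary are not new. The passage from the entropy to the Schur function is, for $\log g_\nu$ integrable, essentially \cite[Lemma 1]{BD}. The case $r=1$ of our identity is the usual step-by-step sum rule, see \cite[Chapter 2]{Simon} and \cite[formula (10)]{BD}; Suragan \cite{Sur} recently interpreted it, for finite sequences, as an orthogonality relation in a Hilbert space. What we add is the contraction for $r<1$, which we have not found in the literature and which replaces the limiting arguments listed above. It also works when the node changes at each step, provided that the nodes violate the Blaschke condition. The resulting formula contains both Poisson sum rules of \cite{GNR}.

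Section \ref{sec:schur} fixes the notation and recalls the classical facts that we use. The sum rules are stated in Section \ref{sec:rules} and proved in Section \ref{sec:proofs}.

\section{Mappings and Schur functions}\label{sec:schur}

\subsection{M\"obius}
For $a\in\D$ and $|w|\leq1$, let
\[
m_a(w)=\frac{w-a}{1-\bar aw}\,,\qquad L(w)=-\log(1-|w|^2)=\sum_{j=1}^\infty\frac{|w|^{2j}}{j}\,.
\]
The map $m_a$ preserves $\D$ and $\T$, and has inverse $m_{-a}$. The function $L$ is continuous from $\overline\D$ to $[0,\infty]$ and increases with $|w|$. Taking logarithms in
\begin{equation}\label{mob}
1-|m_a(w)|^2=\frac{(1-|a|^2)(1-|w|^2)}{|1-\bar aw|^2}
\end{equation}
we get
\begin{equation}\label{A}
L(m_a(w))=L(w)+L(a)+\log|1-\bar aw|^2\,,
\end{equation}
while the power series of $L$ shows that
\begin{equation}\label{B}
L(rw)\leq r^2L(w)\qquad(0\leq r\leq1,\ w\in\D)\,.
\end{equation}

\subsection{Schur}
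Let $\Sc$ be the set of analytic maps $\D\to\overline\D$ which are not finite Blaschke products, unimodular constants being counted as finite Blaschke products. By the maximum principle, functions in $\Sc$ take their values in $\D$. The Schur function $f$ of a probability measure $\nu$ on $\T$ is given by
\begin{equation}\label{defschur}
\frac{1+zf(z)}{1-zf(z)}=\int_\T\frac{\xi+z}{\xi-z}\,d\nu(\xi)\qquad(z\in\D)\,,
\end{equation}
and nontrivial measures correspond exactly to functions $f\in\Sc$ \cite[Section 1.3]{Simon}.

By Fatou's theorems \cite[Section I.5]{Garnett}, bounded harmonic functions on $\D$ have nontangential limits almost everywhere on $\T$, which we denote by the same letter, and the Poisson integral of $\nu$ has nontangential limit $g_\nu$ almost everywhere. The real part of \eqref{defschur} thus gives the standard formula
\begin{equation}\label{density}
g_\nu(z)=\frac{1-|f(z)|^2}{|1-zf(z)|^2}\qquad\text{for a.e. }z\in\T\,.
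\end{equation}
(The denominator is nonzero almost everywhere, as \eqref{outer} below confirms.)

\subsection{Nevanlinna-Pick}
For $g\in\Sc$, the step of the algorithm with node $\rho\in\D$ is
\begin{equation}\label{NP}
S_\rho(g)=\frac{\omega(\rho)}{m_\rho}\,\frac{g-g(\rho)}{1-\overline{g(\rho)}g}=\omega(\rho)\,\frac{m_{g(\rho)}\circ g}{m_\rho}\,.
\end{equation}
Here $\omega(\rho)=-\rho/|\rho|$ for $\rho\neq0$ and $\omega(0)=1$, in agreement with \cite{GNR}; only $|\omega(\rho)|=1$ will matter. By the Schwarz lemma, $S_\rho(g)$ is analytic and bounded by $1$. If it were a finite Blaschke product, solving \eqref{NP} for $g$ would show that $g$ is one too. So $S_\rho$ maps $\Sc$ into itself. We write $S_\rho^{[k]}$ for its $k$-th iterate.

\section{Reference measure and sum rules}\label{sec:rules}

\subsection{Poisson}
From now on $\zeta\in\D$ is fixed. The Poisson measure $\Pois(\zeta)$ has density
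\[
p_\zeta(z)=\frac{1-|\zeta|^2}{|1-\bar\zeta z|^2}=|m_\zeta'(z)|\qquad(z\in\T)
\]
with respect to $d\theta/2\pi$. For $0<r\leq1$, we average over the circle $\{|m_\zeta|=r\}$ by setting
\[
M_r[u]=\int_0^{2\pi}u\big(m_{-\zeta}(re^{\ii\theta})\big)\,\frac{d\theta}{2\pi}\,.
\]
A change of variable gives $M_1[u]=\int u\,d\Pois(\zeta)$. By conformality, the curves $r\mapsto m_{-\zeta}(re^{\ii\theta})$ meet $\T$ at right angles, so nontangential limits are attained along them. The mean value property, with dominated convergence for $r=1$, therefore yields
\begin{equation}\label{mean}
M_r[u]=u(\zeta)\qquad(u\text{ bounded and harmonic on }\D,\ 0<r\leq1)\,.
\end{equation}

As usual, the relative entropy $\K(\mu\,|\,\nu)$ equals $\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$ and the logarithm is $\mu$-integrable, and equals $+\infty$ otherwise. For $\mu=\Pois(\zeta)$, this reads
\begin{equation}\label{KL}
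\K(\Pois(\zeta)\,|\,\nu)=M_1\big[\log(p_\zeta/g_\nu)\big]\,.
\end{equation}
Indeed, the negative part of the integrand is at most $g_\nu/p_\zeta$, hence integrable. If $g_\nu>0$ a.e., then $d\Pois(\zeta)/d\nu=p_\zeta/g_\nu$ Lebesgue-a.e., and if not, both sides of \eqref{KL} are infinite.

\subsection{Sum rules}
Here is the result of Gamboa, Nagel and Rouault.

\begin{theorem}[{\cite[Theorem 6.2]{GNR}}]\label{main}
Let $\zeta\in\D$, and let $f$ be the Schur function of a nontrivial probability measure $\nu$ on $\T$. Then, as an equality in $[0,\infty]$,
\begin{equation}\label{PSR}
\K(\Pois(\zeta)\,|\,\nu)=-\log\big(1-|m_{\bar\zeta}(f(\zeta))|^2\big)-\sum_{k=1}^\infty\log\big(1-|S_\zeta^{[k]}(f)(\zeta)|^2\big)\,.
\end{equation}
\end{theorem}

For $\zeta=0$ this is \eqref{SV}, written with the Schur parameters $S_0^{[k]}(f)(0)$. These coincide with the $\alpha_k$ by a theorem of Geronimus \cite[Theorem 3.1.4]{Simon}, which our proof does not need.

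The next statement concerns the multipoint algorithm, whose convergence properties under condition \eqref{nonB} are studied in \cite{BKLO}. It plays no part in the proof of Theorem \ref{main}.

\begin{proposition}\label{multi}
Let $\zeta,\nu,f$ be as in Theorem \ref{main}, and let $\rho_1,\rho_2,\ldots\in\D$ satisfy
\begin{equation}\label{nonB}
\sum_{k=1}^\infty(1-|\rho_k|)=\infty\,.
\end{equation}
Put $f_0=f$ and $f_k=S_{\rho_k}(f_{k-1})$ for $k\geq1$. Then, in $[0,\infty]$,
\begin{equation}\label{MSR}
\K(\Pois(\zeta)\,|\,\nu)=-\log\big(1-|m_{\bar\zeta}(f(\zeta))|^2\big)+\sum_{k=1}^\infty\log\frac{1-|m_{\rho_k}(\zeta)f_k(\zeta)|^2}{1-|f_k(\zeta)|^2}\,.
\end{equation}
\end{proposition}

The choice $\rho_k\equiv\zeta$ gives back \eqref{PSR}. The choice $\rho_k\equiv0$ gives \cite[Proposition 6.3]{GNR}, the sum rule form of the Bessonov-Denisov formula.

\section{Proofs of Theorem \ref{main} and Proposition \ref{multi}}\label{sec:proofs}

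\subsection{Proof of Theorem \ref{main}}
Write $f_k=S_\zeta^{[k]}(f)$ and $c_k=f_k(\zeta)$ for $k\geq0$.

\medskip
\emph{Step 1: The spectral side.}
For $\varepsilon>0$, the function $\log|1+\varepsilon-zf(z)|^2$ is bounded and harmonic on $\D$. It decreases as $\varepsilon\downarrow0$, because $\Re(1-zf)\geq0$. By \eqref{mean} and monotone convergence,
\begin{equation}\label{outer}
M_1\big[\log|1-zf|^2\big]=\log|1-\zeta c_0|^2\,.
\end{equation}
By \eqref{density}, almost everywhere on $\T$,
\[
\log(p_\zeta/g_\nu)=L(f)+\log\frac{1-|\zeta|^2}{|1-\bar\zeta z|^2}+\log|1-zf|^2\,.
\]
The middle term is bounded and harmonic on $\D$, with value $L(\zeta)$ at $\zeta$. Applying $M_1$, and then \eqref{A} with $a=\bar\zeta$ and $w=c_0$, we obtain
\begin{align}
\K(\Pois(\zeta)\,|\,\nu)&=M_1[L(f)]+L(\zeta)+\log|1-\zeta c_0|^2\notag\\
&=M_1[L(f)]+L(m_{\bar\zeta}(c_0))-L(c_0)\,.\label{spectral}
\end{align}
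It remains to prove that
\begin{equation}\label{goal}
M_1[L(f)]=\sum_{k=0}^\infty L(c_k)\,.
\end{equation}

\emph{Step 2: One step of the algorithm.}
Let $g\in\Sc$, $c=g(\zeta)$ and $0<r\leq1$. On the circle $\{|m_\zeta|=r\}$ (almost everywhere if $r=1$) we have $|m_c\circ g|=r|S_\zeta(g)|$, so that \eqref{A} becomes
\[
L(rS_\zeta(g))=L(g)+L(c)+\log|1-\bar cg|^2\,.
\]
Since $|c|<1$, the last term is bounded and harmonic on $\D$. Its value at $\zeta$ is $-2L(c)$. Hence \eqref{mean} gives, in $[0,\infty]$,
\begin{equation}\label{step}
M_r[L(g)]=L(g(\zeta))+M_r\big[L(rS_\zeta(g))\big]\qquad(0<r\leq1)\,.
\end{equation}

\emph{Step 3: Iteration.}
Take $r=1$ and $g=f_0,\dots,f_n$ in \eqref{step}. As $L\geq0$,
\[
M_1[L(f)]=\sum_{k=0}^nL(c_k)+M_1[L(f_{n+1})]\geq\sum_{k=0}^nL(c_k)\,,
\]
which proves the inequality $\geq$ in \eqref{goal}.

Now take $r<1$. In \eqref{step} we may bound $L(rf_{k+1})$ either by $r^2L(f_{k+1})$, thanks to \eqref{B}, or by $L(r)$, since $|f_{k+1}|\leq1$. Thus
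\[
M_r[L(f_k)]\leq L(c_k)+r^2M_r[L(f_{k+1})]\,,\qquad M_r[L(f_n)]\leq L(c_n)+L(r)\,.
\]
Using the first bound for $k=0,\dots,n-1$ and then the second, we find
\[
M_r[L(f)]\leq\sum_{k=0}^nr^{2k}L(c_k)+r^{2n}L(r)\,.
\]
The last term tends to $0$ as $n\to\infty$, so $M_r[L(f)]\leq\sum_{k\geq0}L(c_k)$ for every $r<1$. By Fatou's lemma,
\[
M_1[L(f)]\leq\liminf_{r\uparrow1}M_r[L(f)]\leq\sum_{k=0}^\infty L(c_k)\,.
\]
This proves \eqref{goal}, and with it the theorem. \qed

\begin{remark}
For $\zeta=0$, Step 3 shows that every $f\in\Sc$ with Schur parameters $c_k$ satisfies
\[
\int_0^{2\pi}L\big(f(re^{\ii\theta})\big)\,\frac{d\theta}{2\pi}\leq\sum_{k=0}^\infty r^{2k}L(c_k)\qquad(0<r\leq1)\,,
\]
with equality at $r=1$. If $L(w)$ is replaced by $|w|^2$ and the Schur parameters by the Taylor coefficients, the two sides become those of Parseval's formula on the circle of radius $r$.
\end{remark}

\subsection{Proof of Proposition \ref{multi}}
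Let now $f_k$ be as in the proposition, and set
\[
d_k=L(f_k(\zeta))-L\big(m_{\rho_k}(\zeta)f_k(\zeta)\big)\geq0\,,\qquad E_k(r)=M_r[L(f_k)]-L(f_k(\zeta))\,.
\]
In view of \eqref{spectral}, we have to show that $E_0(1)=\sum_{k\geq1}d_k$. Identity \eqref{step} with $g=f_k$ gives
\begin{equation}\label{Ebound}
0\leq E_k(r)\leq L(r)\qquad(0<r\leq1)\,.
\end{equation}
By \eqref{NP} and \eqref{A} with $a=f_{k-1}(\rho_k)$, the function $L(m_{\rho_k}f_k)$ is the sum of $L(f_{k-1})$ and a bounded harmonic function. So \eqref{mean} implies
\begin{equation}\label{Estep}
E_{k-1}(r)=M_r\big[L(m_{\rho_k}f_k)\big]-L\big(m_{\rho_k}(\zeta)f_k(\zeta)\big)\qquad(0<r\leq1)\,.
\end{equation}
For $r=1$ this says that $E_{k-1}(1)=d_k+E_k(1)$. Together with \eqref{Ebound}, it yields $E_0(1)\geq\sum_{k\geq1}d_k$.

Fix $r<1$, and let $q_k<1$ and $R<1$ be the maxima of $|m_{\rho_k}|^2$ and of $|z|$ on the circle $\{|m_\zeta|=r\}$. By \eqref{B},
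\[
M_r\big[L(m_{\rho_k}f_k)\big]\leq q_kM_r[L(f_k)]\leq q_kE_k(r)+L(f_k(\zeta))\,,
\]
so \eqref{Estep} gives $E_{k-1}(r)\leq d_k+q_kE_k(r)$. Iterating and using \eqref{Ebound}, we get
\[
E_0(r)\leq\sum_{k=1}^nd_k+q_1\cdots q_n\,L(r)\,.
\]
From \eqref{mob} we have $1-q_k\geq(1-R^2)(1-|\rho_k|^2)/4$, so that $q_1\cdots q_n\to0$ by \eqref{nonB}. Hence $E_0(r)\leq\sum_{k\geq1}d_k$ for every $r<1$, and Fatou's lemma extends this bound to $r=1$. \qed

\begin{remark}
If \eqref{nonB} fails, then \eqref{MSR} fails for some nontrivial $\nu$. To see this, let $B$ be the Blaschke product with zeros $\rho_1,\rho_2,\dots$, counted with multiplicity, and let $\nu$ have Schur function $f=\frac12m_\zeta B\in\Sc$. Up to a unimodular constant, the $k$-th step of the algorithm just removes the factor $m_{\rho_k}$ from $B$. Thus $f_k(\zeta)=0$ for all $k$, and the right side of \eqref{MSR} equals $L(\zeta)$. By \eqref{spectral}, the left side equals $L(\zeta)+\log(4/3)$.
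\end{remark}

\end{document}
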